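# Live Gradient Compensation with Proximal Probing: A Smaller Leading Constant than Synchronous SGD

Claude

*Autonomous unpublished manuscript*

***Abstract*—Live Gradient Compensation (LGC) lets a server proceed with the fastest K of N workers and account for the stragglers one round later. Xu, Huang, Song and Lan proved that M rounds on a smooth non-convex problem give an expected squared gradient norm of about $\sqrt{A\,L\Delta\sigma^2/(NM)}$, with $A=8$. The order of this bound is optimal, so only A, which is proportional to the training time, can be improved. The smallest value we know of is $A=2$, for fully synchronous SGD. We obtain $A=180/121<1.49$ under the original assumptions, with stragglers, by appending a probing phase that takes a vanishing fraction of the rounds. We also prove that neither LGC-SGD nor synchronous SGD achieves $A<2$ with a constant learning rate, even if the best iterate is selected for free. The main tool is a strengthened interpolation inequality for smooth functions. One variant of the method needs no bound on data heterogeneity.**

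***Index Terms*—Straggler, Distributed Learning, Non-IID, Gradient Compensation, Moreau Envelope**

## I. Introduction

In synchronous distributed training, a parameter server averages one stochastic gradient from each of N workers before every update. This method, called Full-SGD, runs at the pace of the slowest worker. Keeping only the K fastest gradients shortens each round, but biases the update when the data are non-IID.

Xu, Huang, Song and Lan [1] addressed this with LGC-SGD, which applies the K fresh gradients immediately and corrects their bias in the next round. Their main result [1, Theorem 2] states that, for $\eta\le 1/(2L)$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}{N}+2L^2\eta^2\Omega. \tag{1}$$

Here L is the smoothness constant, Δ bounds the initial gap, σ² bounds the local variance, and Ω measures the error made by leaving out the stragglers.

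We say that a method has *leading constant* A if the model it returns after M rounds satisfies

$$\mathbb E\|\nabla F(x_{\rm out})\|^2\le(1+o(1))\sqrt{\frac{A\,L\Delta\sigma^2}{NM}}\qquad(M\to\infty). \tag{2}$$

The number of rounds needed for a small target error is proportional to A. Tuning (1) gives $A=8$, and the classical analysis of Full-SGD [2] gives $A=2$. No algorithm improves the order of (2) in high dimension [3]. Since the saving reported for LGC is itself a constant factor, about 35%, the value of A decides whether a theorem certifies any saving.

In this paper we show that a straggler-tolerant method can have a strictly smaller leading constant than Full-SGD. We measure progress by a Moreau envelope of F, which has less upward curvature than F and therefore suffers less from noise. The difficulty is that the gradients of F and of its envelope may be poorly aligned. We prove that poor alignment forces a small gradient at certain nearby points, which the server can compute after training. Our contributions are the following:

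- We strengthen the interpolation inequality for smooth functions by a term that involves gradients at explicit probe points.
- We prove that LGC-SGD followed by probing has $A=180/121$. Asymptotically, it needs 5.3 times fewer rounds than (1) requires, and 25% fewer than Full-SGD needs in the worst case.
- We prove that no choice of constant learning rate or of iterate brings LGC-SGD or Full-SGD below $A=2$.
- For exact gradients, we lower the bound of about $1.30\,L\Delta/T$ for T gradient steps [4] to about $0.911\,L\Delta/T$.

These are constant-factor gains. They concern the returned model, whereas (1) describes a uniformly chosen iterate. We do not determine the optimal value of A.

## II. Related Work

The corrected iterates of [1] come from the error-feedback framework. In [5], that framework yields the optimal order for SGD with bounded delay. Delaying all gradients by one round therefore already removes the heterogeneity term from (1), and we do not claim that observation. Optimal time complexities for workers of unequal speed are developed in [6]–[8]. Those results hold up to numerical factors and do not address A.

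For a gradient oracle with variance v and $\eta<2/L$, Ghadimi and Lan [2] bound the average squared gradient norm of SGD by $(2\Delta+L\eta^2vT)/(\eta(2-L\eta)T)$, which gives $A=2$. Lower bounds specific to SGD are proved in [9], and our Proposition 1 is an elementary bound of that kind. Sharp constants have been studied for non-convex gradient descent [4] and recently for convex SGD [10]. We know of no earlier method with $A<2$ under smoothness and bounded variance alone, even for one worker.

Several of our tools are borrowed. The Moreau envelope was used as a potential for stochastic methods in [11], and regularized subproblems were used to make gradients small in [12]. The pairing of lower and upper envelopes goes back to [13]. The case $r=0$ of our Lemma 1 is the interpolation inequality of [14]. Tightening such inequalities through auxiliary points is the theme of [15]. What we add is the probe term of Lemma 1 and its use in Lemma 2.

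## III. The Proposed Probing Framework

### A. System Model

The goal is to find a nearly stationary point of

$$F(x)=\frac1N\sum_{i=1}^NF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim D_i}[F(x;\xi)].$$

We use the model in which (1) is proved. In round t, the server broadcasts $x_t$, and worker i computes $g_t^{(i)}=\nabla F(x_t;\xi_t^{(i)})$ from a fresh independent sample. A set $S_t$ of K workers reports before the next broadcast, and the others report one round later.

The set $S_t$ may depend arbitrarily on the past, so stragglers can be persistent. Given the past, it is independent of the samples of round t. We write

$$\tilde g_t=\frac1N\sum_{i=1}^Ng_t^{(i)},\qquad \tilde g_t'=\frac1K\sum_{i\in S_t}g_t^{(i)}.$$

### B. The Proposed Solution

Algorithm 1 has a training phase and a probing phase. Training has a weight $\gamma\in[0,1]$ on the live gradients. The choice $\gamma=1$ is exactly LGC-SGD, while $\gamma=0$ applies every gradient one round late.

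Probing uses an operation Query(x). The server broadcasts x in two consecutive rounds and returns the average of all N gradients from the first. This average is complete when the second round ends, so no round waits for a straggler.

**Algorithm 1** LGC-SGD with Proximal Probing

> **Input:** $x_0$, L, learning rate η, weight γ, lengths T and n
>
> **Training.** Set $e_{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. Broadcast $x_t$. Collect the K fresh gradients and the late gradients of round $t-1$.
> 2. If $t\ge1$, set $e_{t-1}=\tilde g_{t-1}-\gamma\tilde g'_{t-1}$.
> 3. Set $\hat x_t=x_t-\eta e_{t-1}$ and $x_{t+1}=\hat x_t-\eta\gamma\tilde g'_t$.
>
> **Probing.** Independently draw τ uniformly from $\{0,\dots,T-1\}$ and s uniformly from $[-\frac13,\frac13]$.
>
> 4. Set $x=\hat x_\tau$, $\hat p=\mathrm{Solve}(x,0)$ and $\hat h=\mathrm{Solve}(x,\frac35)$.
> 5. Set $\hat y=x-\frac{\hat p}{2L}+\frac{\hat h}{5L}$ and $\hat q=\mathrm{Solve}(\hat y,s)$.
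> 6. Return x, $x-\frac{3\hat h}{5L}$ or $\hat y-\frac{s\hat q}{L}$, with probabilities $\frac{45}{121}$, $\frac{36}{121}$ and $\frac{40}{121}$.
>
> **Solve(x, s).** Set $q_0=0$. For $k=0,\dots,n-1$, set
> $$q_{k+1}=\tfrac{k}{k+5}\,q_k+\tfrac{5}{k+5}\,\mathrm{Query}\big(x-\tfrac sLq_k\big).$$
> Return $q_n$.

The algorithm takes $M=T+6n$ rounds. The server can draw τ privately in advance, so it stores only a constant number of extra vectors.

## IV. Theoretical Analysis

We first show what the unmodified iterates cannot achieve, and then analyze probing. All proofs appear in the Appendix.

### A. Preliminaries

We keep the assumptions of [1].

**Assumption 1.** *For all x, y and i, the following hold.*

1. ***Smoothness:*** $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$, *and* $F(x_0)-\inf F\le\Delta$.
2. ***Unbiasedness:*** $\mathbb E_{\xi\sim D_i}[\nabla F(x;\xi)]=\nabla F_i(x)$.
3. ***Variance and heterogeneity:*** $\mathbb E_{\xi\sim D_i}\|\nabla F(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$, *and* $\|\nabla F_i(x)-\nabla F(x)\|\le\beta$.

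Set

$$v=\frac{\sigma^2}N,\qquad \delta=\beta\min\Big\{1,\frac{N-K}K\Big\},\qquad \Omega=\delta^2+\frac{N-K}{NK}\sigma^2.$$

With $\mathbb E_t$ denoting expectation given all earlier rounds,

$$\mathbb E_t\tilde g_t=\nabla F(x_t),\qquad \mathbb E_t\|\tilde g_t-\nabla F(x_t)\|^2\le v,\qquad \mathbb E_t\|\tilde g_t-\tilde g'_t\|^2\le\Omega. \tag{3}$$

The last bound is [1, Lemma 1]. We do not use it when $\gamma=0$. In that case β may be infinite, and γΩ is read as zero.

For $|s|<1$, the map $g\mapsto\nabla F(x-\frac sLg)$ is a contraction. Let $G_s(x)$ be its fixed point:

$$G_s(x)=\nabla F\big(x-\tfrac sLG_s(x)\big). \tag{4}$$

Thus $G_s(x)$ is the gradient after a proximal descent step if $s>0$, and after a proximal ascent step if $s<0$. Smoothness and (4) give

$$\|G_s(x)-G_s(x')\|\le\frac{L}{1-|s|}\|x-x'\|. \tag{5}$$

### B. Convergence Analysis

**Proposition 1.** *Fix $L,\Delta,\sigma,\eta>0$, $T\ge1$ and $1\le K\le N$. There is an IID instance satisfying Assumption 1 on which LGC-SGD, which is Full-SGD when $K=N$, has*

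$$\mathbb E\min_{0\le t\le T}\|\nabla F(x_t)\|^2\ge\sqrt{\frac{2L\Delta\sigma^2}{NT}}-\frac{\sigma^2}{2NT}.$$

*Proof.* See Appendix A. □

A sharper analysis of the iterates in (1) therefore cannot give $A<2$. The next lemma identifies other points worth examining.

**Lemma 1.** *Let F be L-smooth, and let x and z be any points. Put $p=\nabla F(x)$, $h=\nabla F(z)$ and $y=\frac{x+z}2+\frac{h-p}{2L}$. For every $r\in[0,1)$,*

$$L\big(F(x)-F(z)\big)\ge\frac{\|p\|^2+\|h\|^2}2-\frac{\|p+h-L(x-z)\|^2}{4(1-r)}+\frac12\int_{-r}^r\|G_s(y)\|^2\,ds. \tag{6}$$

*Proof.* See Appendix B. □

We apply this to a point and its proximal point. Given x, let

$$p=\nabla F(x),\qquad h=G_{3/5}(x),\qquad y=x-\frac p{2L}+\frac h{5L}.$$

With s uniform on $[-\frac13,\frac13]$, define

$$Q(x)=\frac{45\|p\|^2+36\|h\|^2+40\,\mathbb E_s\|G_s(y)\|^2}{121},\qquad \Phi(x)=\min_z\Big\{F(z)+\frac{5L}6\|x-z\|^2\Big\}. \tag{7}$$

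The quantity $Q(x)$ is the expected squared gradient norm that probing would return if Solve were exact. The function Φ is a Moreau envelope of F.

**Lemma 2.** *We have $\inf F\le\Phi\le F$. For every point x and vector u,*

$$\Phi(x+u)\le\Phi(x)+\langle h,u\rangle+\frac{5L}{16}\|u\|^2, \tag{8}$$

$$\langle p,h\rangle\ge\frac{11}{12}Q(x). \tag{9}$$

*Proof.* See Appendix C. □

**Remark 1.** *Compared with the usual analysis, (8) multiplies the noise cost by $5/8$, while (9) retains $11/12$ of the progress. This gives $A=2\cdot\frac58\cdot(\frac{12}{11})^2=\frac{180}{121}$. The standard estimate $\langle p,G_\lambda(x)\rangle\ge(1-\lambda)\|G_\lambda(x)\|^2$ would give $2/((1+\lambda)(1-\lambda)^2)$, which exceeds 2 for every $\lambda\in(0,1)$.*

**Lemma 3.** *For fixed x and $|s|\le3/5$, the output of Solve(x, s) satisfies*

$$\mathbb E\|q_n-G_s(x)\|^2\le\frac{144}{n^4}\|G_s(x)\|^2+\frac{25v}n.$$

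*Proof.* See Appendix D. □

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $\gamma\in[0,1]$ and $\theta\in(0,1]$. If $\eta\le\theta/(40L)$ and $n\ge30/\theta$, then Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(x_{\rm out})\|^2\le(1+\theta)\left(\frac{12\Delta}{11\eta T}+\frac{15L\eta\sigma^2}{44N}\right)+\frac{22L^2\eta^2}\theta\left(\frac{\sigma^2}N+\gamma\Omega\right)+\frac{500\sigma^2}{\theta Nn}. \tag{10}$$

*Proof.* See Appendix E. □

In the next statement, the budget M includes all probing rounds.

**Corollary 1.** *Let Assumption 1 hold with $\sigma>0$.*

*(i) Take $n=\lceil M^{5/6}\rceil$, $T=M-6n$ and $\eta=\sqrt{16\Delta/(5LvT)}$. As $M\to\infty$,*

$$\mathbb E\|\nabla F(x_{\rm out})\|^2\le\sqrt{\frac{180}{121}\cdot\frac{L\Delta\sigma^2}{NM}}+O(M^{-2/3}).$$

*The remainder depends only on L, Δ, v and γΩ.*

*(ii) There is an absolute constant C such that, for every $M\ge1$, either $x_0$ or a suitably tuned run of M rounds achieves*

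$$\mathbb E\|\nabla F(x_{\rm out})\|^2\le\sqrt{\frac{3L\Delta\sigma^2}{2NM}}+C\left[\frac{L\Delta+\sigma^2/N}M+\Big(\frac{L\Delta\sqrt{\gamma\Omega}}M\Big)^{2/3}\right].$$

*Proof.* See Appendix F. □

With $\gamma=1$, the improvement holds without changing the training phase of [1]. With $\gamma=0$, it holds for arbitrarily heterogeneous data.

**Remark 2.** *The proof uses the gradients only through (3). It therefore also covers partial work, provided that every worker finishes at least one block, averages the blocks it finished, and stops independently of the samples. One then replaces v and Ω by the corresponding bounds in (3). The linear scaling rule of [1] is not covered, because it can bias $\tilde g_t$.*

Lemma 1 also helps when there is no noise.

**Proposition 2.** *Let Assumption 1 hold with $\sigma=0$ and arbitrary β. For all $T,n\ge1$, there is a method that uses $T+n+1$ queries and satisfies*

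$$\mathbb E\|\nabla F(x_{\rm out})\|^2\le\Big(1+\frac6{n^2}\Big)^2\frac{112}{123}\cdot\frac{L\Delta}T.$$

*Proof.* See Appendix G. □

With $n=\lceil T^{1/3}\rceil$, the constant per query tends to $112/123<0.911$. The bound of [4] for gradient descent, at its optimized step, has constant $3\sqrt3/4\approx1.30$. A query takes one round without stragglers and two with them. In the latter case we obtain about $1.83\,L\Delta/M$, whereas the first term of (1) alone is at least $4L\Delta/M$.

### C. Effect of the Threshold K

The leading term of Corollary 1 does not depend on K. Suppose, as in the time accounting of [1], that a round lasts $\mu_K$ on average. To leading order, the time needed to certify $\mathbb E\|\nabla F(x_{\rm out})\|^2\le\varepsilon^2$ is

$$A\,\mu_K\,\frac{L\Delta\sigma^2}{N\varepsilon^4}. \tag{11}$$

The savings from evading stragglers and from probing therefore multiply. This holds as long as K is large enough for the stragglers to report within one extra round.

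## V. Numerical Comparison

We report no training experiments. The table evaluates (11) for the timing model of [1], with $N=10$, $K=7$ and no communication latency. Each computation takes 0.05 plus an exponential time of mean 0.02. The expected order statistics are $\mu_7\approx0.0719$ and $\mu_{10}\approx0.1086$. As in [1], stragglers are assumed to complete their work in time.

| Method and guarantee | A | Time relative to Full-SGD |
|---|---|---|
| Full-SGD ([2], tight by Proposition 1) | 2 | 1 |
| LGC-SGD, bound (1) | 8 | 2.65 |
| LGC-SGD, best iterate (Proposition 1) | at least 2 | at least 0.66 |
| Algorithm 1 (Corollary 1) | 180/121 | 0.49 |

These are asymptotic worst-case figures. The lower-order constants in (10) are large, so the table does not predict the behavior of short runs.

## VI. Conclusion

A short probing phase lowers the leading constant of LGC-SGD from 8 to 180/121 under unchanged assumptions. This is below the value 2 that limits the iterates of synchronous SGD with a constant learning rate. Two questions remain open here: the smallest achievable leading constant, and whether a comparable gain is possible for the average over the training iterates.

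## APPENDIX

In Appendices B–E and G we take $L=1$. The general case follows by replacing $F,\Delta,\sigma,\beta,\eta$ with $F/L,\Delta/L,\sigma/L,\beta/L,L\eta$.

### A. Proof of Proposition 1

Let E be the positive root of $TE^2/v+E=2L\Delta$. Then

$$E>\sqrt{2L\Delta v/T}-v/(2T). \tag{12}$$

Choose $a,b\ge0$ with $b^2=\min\{E,L\eta v/2\}$ and $a^2=E-b^2$. For $(u,w)\in\mathbb R\times\mathbb R^d$, define the L-smooth function

$$F(u,w)=-au+\frac L2\max\{u-\eta aT,0\}^2+\frac L2\|w\|^2.$$

Every worker has sample loss $F(u,w)+\langle\xi,w\rangle$, where $\xi\sim\mathcal N(0,\sigma^2I/d)$. Start from $u_0=0$ and $w_0=\frac b{L\sqrt d}(1,\dots,1)$, and keep $S_t$ fixed.

Since $\eta a^2=\eta\max\{E-L\eta v/2,0\}\le E^2/(2Lv)$, the initial gap is

$$\eta Ta^2+\frac{a^2+b^2}{2L}\le\frac{TE^2}{2Lv}+\frac E{2L}=\Delta.$$

The first coordinate has no noise. Hence $u_t=\eta at$ and $\partial_uF(x_t)=-a$ for $t\le T$.

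Let $\bar\xi_t$ and $\bar\xi'_t$ be the noise averages over all workers and over $S_t$. The w-component of the compensation is $e_t=\bar\xi_t-\bar\xi_t'$. It is uncorrelated with $\bar\xi_t$ and jointly Gaussian with it, so the two are independent. The update reads

$$w_{t+1}=(1-L\eta)w_t-\eta\bar\xi_t+\eta(e_t-e_{t-1}).$$

Thus $w_t$ equals the Full-SGD iterate $w_t^\circ$ plus an independent centered vector.

We have $\|w_0^\circ\|^2=b^2/L^2$. If $\mathbb E\|w_t^\circ\|^2\ge b^2/L^2$, then $b^2\le L\eta v/2$ gives

$$\mathbb E\|w^\circ_{t+1}\|^2\ge(1-L\eta)^2\frac{b^2}{L^2}+\eta^2v\ge\frac{b^2}{L^2}.$$

By induction, $\mathbb E\|\nabla F(x_t)\|^2\ge a^2+b^2=E$ for all $t\le T$.

The coordinates of $\sqrt d\,w_t$ are IID Gaussian, with a law that does not depend on d. Hence $\|\nabla F(x_t)\|^2$ has variance $O(1/d)$, and

$$\mathbb E\min_{t\le T}\|\nabla F(x_t)\|^2\ge E-\sum_{t=0}^T\sqrt{\operatorname{Var}\|\n\nabla F(x_t)\|^2}=E-O(d^{-1/2}).$$

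Since (12) is strict, a sufficiently large d proves the claim. □

### B. Proof of Lemma 1

Write $g_s=G_s(y)$ for $|s|\le r$. From (4),

$$\|g_s\|\le\frac{\|\nabla F(y)\|}{1-r},\qquad \|g_s-g_{s'}\|\le r\|g_s-g_{s'}\|+|s-s'|\,\|g_{s'}\|.$$

So $s\mapsto g_s$ is Lipschitz, as is

$$\varphi(s)=F(y-sg_s)+\frac s2\|g_s\|^2.$$

For almost every s,

$$\varphi'(s)=\langle g_s,-g_s-s\dot g_s\rangle+\tfrac12\|g_s\|^2+s\langle g_s,\dot g_s\rangle=-\tfrac12\|g_s\|^2.$$

Integrating gives

$$\varphi(-r)-\varphi(r)=\frac12\int_{-r}^r\|g_s\|^2\,ds. \tag{13}$$

Let $c=\frac12(p+h-x+z)$, so that $x-p=y-c$ and $z+h=y+c$. Complete the squares in the upper smoothness bound at x and the lower smoothness bound at z. For every w, this gives

$$F(w)\le F(x)-\tfrac12\|p\|^2+\tfrac12\|w-y+c\|^2,$$

$$F(w)\ge F(z)+\tfrac12\|h\|^2-\tfrac12\|w-y-c\|^2.$$

Convexity of the squared norm gives, for every g,

$$\|c+rg\|^2\le\frac{\|c\|^2}{1-r}+r\|g\|^2.$$

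Use the upper bound on F at $w=y+rg_{-r}$ and the lower bound at $w=y-rg_r$. We obtain

$$\varphi(-r)\le F(x)-\tfrac12\|p\|^2+\frac{\|c\|^2}{2(1-r)},\qquad \varphi(r)\ge F(z)+\tfrac12\|h\|^2-\frac{\|c\|^2}{2(1-r)}.$$

Subtracting these and applying (13) yields (6). □

### C. Proof of Lemma 2

The bounds $\inf F\le\Phi\le F$ follow from the definition. The function minimized in (7) is strongly convex. By (4), its minimizer is $z=x-\frac35h$, and $\nabla F(z)=h$. Hence $\Phi(x)=F(z)+\frac3{10}\|h\|^2$.

Using the trial point $z+\frac58u$ in the definition of $\Phi(x+u)$ gives

$$\begin{aligned}
\Phi(x+u)&\le F(z)+\tfrac58\langle h,u\rangle+\tfrac{25}{128}\|u\|^2+\tfrac56\big\|\tfrac35h+\tfrac38u\big\|^2\\
&=\Phi(x)+\langle h,u\rangle+\tfrac5{16}\|u\|^2.
\end{aligned}$$

This proves (8).

For the pair $(x,z)$, the point y of Lemma 1 is $x-\frac12p+\frac15h$, as in (7). Put $H=\mathbb E_s\|G_s(y)\|^2$. Lemma 1 with $r=1/3$ gives

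$$F(x)-F(z)\ge\tfrac12\|p\|^2+\tfrac12\|h\|^2-\tfrac38\big\|p+\tfrac25h\big\|^2+\tfrac13H.$$

Lemma 1 with $r=0$ and the two points exchanged gives

$$F(z)-F(x)\ge\tfrac12\|p\|^2+\tfrac12\|h\|^2-\tfrac14\big\|p+\tfrac85h\big\|^2.$$

Adding and expanding, we find

$$\tfrac{11}{10}\langle p,h\rangle\ge\tfrac38\|p\|^2+\tfrac3{10}\|h\|^2+\tfrac13H=\tfrac{121}{120}Q(x),$$

which is (9). □

### D. Proof of Lemma 3

Let $G=G_s(x)$ and $D_k=\mathbb E\|q_k-G\|^2$. Given the past, the mean of $q_{k+1}-G$ is

$$\tfrac k{k+5}(q_k-G)+\tfrac5{k+5}\big(\nabla F(x-sq_k)-\nabla F(x-sG)\big).$$

Its norm is at most $\frac{k+3}{k+5}\|q_k-G\|$, because $|s|\le3/5$. The conditional variance is at most $25v/(k+5)^2$. Therefore

$$(k+4)^2(k+5)^2D_{k+1}\le(k+3)^2(k+4)^2D_k+25v(k+4)^2.$$

Summing over $k<n$ and using $D_0=\|G\|^2$ gives

$$(n+3)^2(n+4)^2D_n\le144\|G\|^2+25vn(n+3)^2.$$

Dividing by $(n+3)^2(n+4)^2$ proves the lemma. □

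### E. Proof of Theorem 1

**Training phase.** All second moments below are finite, by smoothness, (3) and induction on t. Define $e_{T-1}$ and $\hat x_T$ by the formulas of Algorithm 1. As in [1], the corrected iterates satisfy

$$\hat x_{t+1}=\hat x_t-\eta\gamma\tilde g'_t-\eta e_t=\hat x_t-\eta\tilde g_t.$$

Let $p_t=\nabla F(\hat x_t)$, $h_t=G_{3/5}(\hat x_t)$ and $\zeta_t=\nabla F(x_t)-p_t$. Define

$$\bar Q=\frac1T\sum_{t<T}\mathbb E\,Q(\hat x_t),\qquad Z=\frac1T\sum_{t<T}\mathbb E\|\zeta_t\|^2,\qquad U=\frac1T\sum_{t<T}\mathbb E\|\tilde g_t\|^2.$$

By (7), $\|p_t\|^2\le\frac{121}{45}Q(\hat x_t)$ and $\|h_t\|^2\le\frac{121}{36}Q(\hat x_t)$. Together with (3), the first of these gives

$$U\le\tfrac{242}{45}\bar Q+2Z+v. \tag{14}$$

Applying (8) with $u=-\eta\tilde g_t$ gives

$$\mathbb E_t\Phi(\hat x_{t+1})\le\Phi(\hat x_t)-\eta\langle h_t,p_t+\zeta_t\rangle+\tfrac5{16}\eta^2\,\mathbb E_t\|\tilde g_t\|^2.$$

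Sum over t, and use (9), the Cauchy–Schwarz inequality and $\Phi(\hat x_0)-\Phi(\hat x_T)\le\Delta$. This yields

$$\tfrac{11}{12}\bar Q\le\frac\Delta{\eta T}+\tfrac{11}6\sqrt{\bar QZ}+\tfrac5{16}\eta U.$$

Put $B=\frac{12\Delta}{11\eta T}+\frac{15}{44}\eta v$. Multiply by $12/11$, insert (14), and use $2\sqrt{\bar QZ}\le\frac\theta{10}\bar Q+\frac{10}\theta Z$. We get

$$\bar Q\le B+\Big(\frac\theta{10}+\frac{11\eta}6\Big)\bar Q+\Big(\frac{10}\theta+\eta\Big)Z. \tag{15}$$

To bound Z, note that $\|\zeta_t\|\le\eta\|e_{t-1}\|$ and

$$e_t=(1-\gamma)\tilde g_t+\gamma(\tilde g_t-\tilde g'_t).$$

Convexity, (3) and $e_{-1}=0$ give $Z\le\eta^2(U+\gamma\Omega)$. With $W=v+\gamma\Omega$, inequality (14) then implies

$$(1-2\eta^2)Z\le\eta^2\big(\tfrac{242}{45}\bar Q+W\big).$$

Because $\eta\le\theta/40$, we have $(10/\theta+\eta)/(1-2\eta^2)\le11/\theta$. After substituting for Z in (15), the coefficient of $\bar Q$ on the right is at most

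$$\theta\Big(\frac1{10}+\frac{11}{240}+\frac{11\cdot242}{1600\cdot45}\Big)<\frac\theta5.$$

Since $(1-\theta/5)^{-1}\le1+\theta/4$, we conclude that

$$\bar Q\le\Big(1+\frac\theta4\Big)\Big(B+\frac{11\eta^2W}\theta\Big). \tag{16}$$

**Probing phase.** For a random vector X, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let p, h and y be the exact quantities of (7) at $x=\hat x_\tau$.

Let $x^\circ$ be the point among x, $x-\frac35h$ and $y-sG_s(y)$ selected by the same random choice as in step 6. Then $\mathbb E\|\nabla F(x^\circ)\|^2=\bar Q$. Each weight in (7) exceeds $1/4$, so p, h and $G_s(y)$ all have $L^2$ norm at most $2\sqrt{\bar Q}$.

Set

$$\omega=\frac{12}{n^2}\le1,\qquad \rho=2\omega\sqrt{\bar Q}+5\sqrt{v/n}.$$

Lemma 3, applied conditionally on the inputs of Solve, gives

$$\|\hat p-p\|_{L^2}\le\rho,\qquad \|\hat h-h\|_{L^2}\le\rho,\qquad \|\hat y-y\|_{L^2}\le0.7\rho.$$

By (5) and $|s|\le1/3$, we have $\|G_s(\hat y)-G_s(y)\|_{L^2}\le1.05\rho$. A further application of Lemma 3 gives

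$$\|\hat q-G_s(\hat y)\|_{L^2}\le\omega\big(2\sqrt{\bar Q}+1.05\rho\big)+5\sqrt{v/n}\le2.05\rho.$$

The first candidate in step 6 is exact. The gradient at the second has $L^2$ error at most $0.6\rho$. For the third, (4) gives

$$\|\nabla F(\hat y-s\hat q)-G_s(y)\|_{L^2}\le\tfrac13(2.05\rho)+1.05\rho\le2\rho.$$

The choice among the candidates is independent of everything else. Hence

$$\|\nabla F(x_{\rm out})\|_{L^2}\le\sqrt{\bar Q}+2\rho=\Big(1+\frac{48}{n^2}\Big)\sqrt{\bar Q}+10\sqrt{\frac vn}.$$

The condition $n\ge30/\theta$ implies $(1+48/n^2)^2\le1+\theta/8$. Young's inequality with parameter $\theta/4$ now gives

$$\mathbb E\|\nabla F(x_{\rm out})\|^2\le\Big(1+\frac\theta4\Big)\Big(1+\frac\theta8\Big)\bar Q+\frac{500v}{\theta n}.$$

Insert (16) and use $(1+\theta/4)^2(1+\theta/8)\le1+\theta\le2$. This proves (10). □

### F. Proof of Corollary 1

At $\eta_*=\sqrt{16\Delta/(5LvT)}$, the first bracket of (10) equals $\sqrt{180L\Delta v/(121T)}$.

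(i) Take $\theta=M^{-1/6}$. The conditions of Theorem 1 hold for large M. The factor $1+\theta$ and the replacement of T by M each change the leading term by $O(M^{-2/3})$. The last two terms of (10) are $O(M^{-5/6})$ and $O(M^{-2/3})$.

(ii) Take $\theta=1/400$, $n=\lfloor\theta M/6\rfloor$ and $T=M-6n\ge(1-\theta)M$. If $n<30/\theta$, then M is bounded by an absolute constant. In that case $x_0$ suffices, since $\|\nabla F(x_0)\|^2\le2L\Delta$.

Otherwise choose

$$\eta=\min\Big\{\frac\theta{40L},\ \eta_*,\ \Big(\frac\Delta{L^2\gamma\Omega T}\Big)^{1/3}\Big\},$$

omitting the last entry if $\gamma\Omega=0$. Put $R=(L\Delta\sqrt{\gamma\Omega}/T)^{2/3}$.

The value $1/\eta$ is at most the sum of the reciprocals of these entries. The first bracket of (10) is therefore at most

$$\sqrt{\frac{180L\Delta v}{121T}}+O\Big(\frac{L\Delta}T+R\Big).$$

For the remaining terms, $L^2\eta^2v\le16L\Delta/(5T)$, $L^2\eta^2\gamma\Omega\le R$ and $v/n=O(v/M)$. All implied constants are absolute. The claim follows because

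$$\frac{(1+\theta)^2}{1-\theta}\cdot\frac{180}{121}<\frac32.\qquad\square$$

### G. Proof of Proposition 2

Run $x_{k+1}=x_k-\frac54\nabla F(x_k)$ for $k<T$, and query the gradient at $x_T$ as well.

Fix k, and take $x=x_k$ and $z=x_{k+1}$, with p, h and y as in Lemma 1. Let s be uniform on $[-\frac12,\frac12]$, and put $H=\mathbb E_s\|G_s(y)\|^2$. Lemma 1 with $r=1/2$ gives

$$F(x)-F(z)\ge\tfrac{15}{32}\|p\|^2+\tfrac14\langle p,h\rangle+\tfrac12H.$$

Lemma 1 with $r=0$ and the points exchanged gives

$$F(z)-F(x)\ge-\tfrac{49}{64}\|p\|^2+\tfrac14\|h\|^2-\tfrac98\langle p,h\rangle.$$

Adding 144 times the first inequality to 32 times the second yields

$$112\big(F(x)-F(z)\big)\ge43\|p\|^2+8\|h\|^2+72H. \tag{17}$$

Now draw k uniformly from $\{0,\dots,T-1\}$, draw s, and compute $\hat q=\mathrm{Solve}(y,s)$. Return x, z or $y-s\hat q$, with probabilities $\frac{43}{123}$, $\frac8{123}$ and $\frac{72}{123}$.

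By (4) and Lemma 3 with $v=0$,

$$\|\nabla F(y-s\hat q)\|\le\|G_s(y)\|+\tfrac12\|\hat q-G_s(y)\|\le\Big(1+\frac6{n^2}\Big)\|G_s(y)\|.$$

Averaging (17) over k and using $F(x_0)-F(x_T)\le\Delta$ proves the claim. □
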